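\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fw}{fw}
\newcommand{\FW}{\mathcal{FW}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{The Largest Bures and Log-Determinant Balls in the Factor-Width Cone,
and the Rate of Decrease-and-Center Algorithms for Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roig-Solvas and Sznaier showed that a semidefinite program (SDP) can be solved
by alternating centering steps with optimization over a rescaled cone of
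matrices of factor width two. Their analysis rests on a Frobenius ball around
the identity that fits in this cone. That ball already touches the boundary of
the semidefinite cone, so it cannot detect what is gained by a larger width $k$.
We show that the gain appears when distance is measured on a factor of the
matrix: in every dimension, if $\|U-I\|_F\le\sqrt k-1$ then $U^TU$ has factor
width at most $k$. The same holds for every correlation matrix with determinant
at least $ke^{1-k}$. We find the optimal thresholds for each matrix size $N$, and
prove that the first criterion determines the factor width in a random basis up
to a logarithmic factor. As a consequence, the decrease-and-center algorithm of
width $k$ needs $O(\sqrt{N/k}\,\log(1/\epsilon))$ phases to reach accuracy
$\epsilon$. An explicit SDP shows that this is tight, and for $1\ll k\ll N$ the
worst-case coefficient of $\log(1/\epsilon)$ is asymptotic to $\sqrt{N/(8k)}$.
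\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the semidefinite program (SDP)
\begin{equation}\label{eq:SDP}
\begin{split}
c^*=\min_X&\quad \Tr(CX)\\
\text{s.t.}&\quad \Tr(A_iX)=b_i,\quad i=1,\dots,M,\\
&\quad X\in\mathcal S_N^+,
\end{split}
\end{equation}
where the data matrices are symmetric and $\mathcal S_N^+$ is the cone of
$N\times N$ positive semidefinite (PSD) matrices. One way to avoid a large
semidefinite constraint is to ask that $X$ be a sum of PSD matrices supported on
$k\times k$ principal submatrices. Such sums form the factor-width cone $\FW_k$
\cite{Boman}. For $k=2$ they are the scaled diagonally dominant (SDD) matrices,
and the restricted problem is a second order cone program \cite{AM}. Ahmadi and
Hall \cite{AH} proposed to solve a sequence of these problems, each in the basis
given by a Cholesky factor of the previous solution. Roig-Solvas and Sznaier
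\cite{RS} obtained a convergent algorithm by adding centering phases, and
suggested running it with wider cones. Kirschner and de Klerk \cite{KdK} proved
convergence of such an extension.

Wider cones make each step more expensive, and it is natural to ask how much
longer they make it. To our knowledge, no iteration bound that improves with $k$
is known, and there is a geometric obstacle. Progress is guaranteed in \cite{RS}
by the fact that $\|Y-I\|_F\le1$ implies $Y\in\FW_2$. No larger Frobenius ball
around $I$ fits even in $\mathcal S_N^+$. Is there, then, a ball around the
identity that lies in $\FW_k$ and grows with $k$?

This paper shows that there is, and finds its exact radius. Writing $\fw$ for
the factor width, the dimension-free form of our main result is
\begin{equation}\label{eq:headline}
\fw(U^TU)\le\left\lceil\left(1+\|U-I\|_F\right)^2\right\rceil
\qquad\text{for every square matrix }U .
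\end{equation}
We also determine the largest sublevel set of the normalized log-determinant
barrier that lies in $\FW_k$. Both results follow from a new comparison
inequality for real-rooted polynomials. They imply that the cone $\FW_k$,
rescaled at a point of the central path, contains a long arc of that path. This
gives an iteration bound of order $\sqrt{N/k}\,\log(1/\epsilon)$, which we match
with a lower bound, including the leading constant when $1\ll k\ll N$.

Section \ref{sec:prev} reviews the background and the known criteria for factor
width. The new criteria are given in Section \ref{sec:criteria} and applied to
the algorithm in Section \ref{sec:conv}. Section \ref{sec:ex} contains two
examples, the second of which yields the lower bound. Sections \ref{sec:disc} and
\ref{sec:concl} discuss the scope of the results and some open questions. The
longer proofs are in the appendices.

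\section{Previous Work}\label{sec:prev}

Throughout, $2\le k<N$ are integers, $\one$ is the all-ones vector, and
$\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and
nuclear norms.

\subsection{The Central Path}

\begin{assumption}\label{ass}
Problem \eqref{eq:SDP} has a feasible $X\succ0$, its optimal set is nonempty and
bounded, and its cost is not constant on the feasible set.
\end{assumption}

We use the following standard consequences (see \cite{Renegar}). For $t>0$, the
function $t\Tr(CX)-\log\det X$ has a unique feasible minimizer $X_t$, which
depends smoothly on $t$. The cost $c(t)=\Tr(CX_t)$ is strictly decreasing, the
dual cost $c(t)-N/t$ is nondecreasing, and
\begin{equation}\label{eq:gap}
c(t)-N/t\le c^*<c(t).
\end{equation}
Since $tC-X_t^{-1}$ lies in the span of the $A_i$, every feasible $X$ satisfies
\begin{equation}\label{eq:kkt}
\Tr(X_t^{-1}X)=N+t\left(\Tr(CX)-c(t)\right).
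\end{equation}

\subsection{Factor Width and Spectral Criteria}

\begin{definition}[\cite{Boman}]
The cone $\FW_k$ consists of the finite sums $\sum_jv_jv_j^T$ in which each
$v_j\in\R^N$ has at most $k$ nonzero entries. The factor width $\fw(Y)$ of
$Y\succeq0$ is the least number of nonzero entries per vector that allows such a
representation.
\end{definition}

The cone $\FW_k$ is closed. Its dual consists of the \emph{$k$-locally PSD}
matrices, whose $k\times k$ principal submatrices are all PSD. Hence
$Y\in\FW_k$ if and only if $\Tr(ZY)\ge0$ for every $k$-locally positive definite
$Z$. The elementary symmetric function $e_j(z)$ of the eigenvalues
$z=(z_1,\dots,z_N)$ of such a $Z$ is the sum of its principal minors of order
$j$, so
\begin{equation}\label{eq:garding}
e_1(z)>0,\ \dots,\ e_k(z)>0 .
\end{equation}
This observation is due to Blekherman, Dey, Shu and Sun \cite{BDSS} and to
Johnston, Moein, Pereira and Plosker \cite{JMPP}, and it is our starting point.
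As noted in \cite{JMPP}, it implies that $Y\in\FW_k$ whenever the spectrum of $Y$
lies in the dual of the G\aa rding cone \eqref{eq:garding}. The difficulty is to
tell which spectra do. For general $k$, either of the conditions
\begin{equation}\label{eq:old}
\lambda_{\max}(Y)\le\frac{\Tr Y}{N-k+1},\qquad\qquad
\lambda_{\min}(Y)\ge\frac{N-k}{N(N-1)}\Tr Y
\end{equation}
is known to suffice for $Y\succeq0$. The first is from \cite{JMPP}, and the second
is the dual form of \cite[Corollary 1]{BDSS}. More is known at the ends of the
range: for $k=2$ there is the Frobenius ball of \cite[Appendix B]{RS} and
\cite{JMPP}, and the case $k=N-1$ is treated in \cite{JMPP,JRS}, where \cite{JRS}
uses the square roots of the eigenvalues. See \cite{ABDLR} for recent work on the
spectra of locally PSD matrices.

\subsection{Decrease and Centering Phases}\label{sec:algo}

Call a feasible $X\succ0$ \emph{$\epsilon_C$-centered with parameter $t$} if
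$\Tr(CX)=c(t)$ and $\log\det X_t-\log\det X\le\epsilon_C$. For $\epsilon_C=0$
this means $X=X_t$. Starting from such a point, one iteration of the algorithm of
\cite{RS}, with width $k$ and a single decrease step, is as follows.

\begin{enumerate}
\item \textbf{Decrease phase.} Factor $X=U^TU$ with $U$ square, and find a
minimizer $\hat X$ of
\begin{equation}\label{eq:dec}
\min_{X'}\left\{\Tr(CX'):\ \Tr(A_iX')=b_i\ \ \forall i,\quad
U^{-T}X'U^{-1}\in\FW_k\right\}.
\end{equation}
Stop if $\hat X$ is optimal for \eqref{eq:SDP}.
\item \textbf{Centering phase.} Replace $X$ by an $\epsilon_C$-centered point
with the same cost as $\hat X$. Its parameter $t^+$ is determined by
$c(t^+)=\Tr(C\hat X)$.
\end{enumerate}

The factor $U$ is the Cholesky factor in \cite{RS} and the symmetric square root
in \cite{KdK}. Both papers give centering routines based on the same small
blocks, and we treat this phase as a black box.\footnote{These routines need a
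positive definite starting point. If $\hat X$ is singular, one can use
$(1-\sigma)\hat X+\sigma X$ instead. By continuity, a small enough $\sigma>0$
retains any fixed fraction of the increase in $\log t$ guaranteed below. Our
$\epsilon_C$ omits the factor $N-1$ used in \cite{RS}.}

Let $t_0$ be the initial parameter. For $0<\epsilon<N/t_0$, let
$\kappa(\epsilon)$ be the number of iterations needed to reach a cost of at most
$c^*+\epsilon$. For $k=2$, the bound in \cite[Section 4.2]{RS} is of order
$N\sqrt{1+\Theta}\,\log(N/(t_0\epsilon))$, where $\Theta$ bounds the squared norm
of the dual variables along the path. The analysis in \cite{KdK} works with the
barrier of the product of all the blocks, whose parameter is $k\binom Nk$.

\section{Proposed Criteria}\label{sec:criteria}

We measure the distance from a nonzero $Y\succeq0$ to the ray through $I$ in two
ways. With $D(Y)=\Tr Y-N-\log\det Y$, define
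\begin{align}
\delta(Y)&=\min_{s>0}\|sY^{1/2}-I\|_F^2=N-\frac{(\Tr Y^{1/2})^2}{\Tr Y},\\
\Delta(Y)&=\min_{s>0}D(sY)=N\log\frac{\Tr Y}{N}-\log\det Y .
\end{align}
The first is a squared Bures distance. The second is the log-determinant barrier,
normalized to be scale invariant, and is infinite for singular $Y$. From
$\Tr U\le\|U\|_*$ and $(\sqrt y-1)^2\le y-1-\log y$ we get
\begin{equation}\label{eq:relations}
\delta(U^TU)\le\|U-I\|_F^2,\qquad \|Y^{1/2}-I\|_F^2\le D(Y),\qquad
0\le\delta(Y)\le\Delta(Y).
\end{equation}
For real $1\le\rho<N$, set
\begin{equation}
r(N,\rho)=\frac{\sqrt{\rho(N-1)}-\sqrt{N-\rho}}{\sqrt N},\qquad
\omega(N,\rho)=(N-1)\log\frac{N-1}{N-\rho}-\log\rho .
\end{equation}
The function $r(N,\cdot)$ vanishes at $1$ and is strictly increasing. We will use
\begin{equation}\label{eq:Nminusr}
N-r(N,\rho)^2=\tfrac1N\left(\sqrt{(N-1)(N-\rho)}+\sqrt\rho\right)^2
\end{equation}
and the following bounds, which become equalities in the limit $N\to\infty$:
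\begin{equation}\label{eq:dimfree}
r(N,k)=\frac{k-1}{\sqrt{k-k/N}+\sqrt{1-k/N}}\ge\sqrt k-1,\qquad
\omega(N,k)\ge k-1-\log k .
\end{equation}

\subsection{The Largest Balls in the Factor-Width Cone}

\begin{theorem}\label{thm:ball}
Let $Y\in\mathcal S_N^+$ be nonzero. If
\[
\delta(Y)\le r(N,k)^2\qquad\text{or}\qquad\Delta(Y)\le\omega(N,k),
\]
then $Y\in\FW_k$. For every $2\le k<N$, neither threshold can be increased.
\end{theorem}

The proof has two steps.
\begin{enumerate}
\item \textbf{Step 1:} Show that the spectrum of $kI-\one\one^T$ is extremal, in
the sense of resolvent traces, among all spectra satisfying \eqref{eq:garding}.
\item \textbf{Step 2:} Turn the resulting bounds on $\Tr(I+xZ)^{-1}$ and
$\det(I+xZ)$ into the inequality $\Tr(ZY)\ge0$.
\end{enumerate}

\noindent\textbf{Step 1:} For $z\in\R^N$, let
$J_z=\{x>0:\ 1+xz_i>0\ \ \forall i\}$ and
\[
f_z(x)=\prod_{i=1}^N(1+xz_i)=\sum_{j=0}^Ne_j(z)x^j,\qquad
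g_z(x)=\frac{xf_z'(x)}{f_z(x)}=N-\sum_{i=1}^N\frac1{1+xz_i}.
\]
We say that $z$ \emph{dominates} $\hat z\in\R^N$ if $J_{\hat z}\subseteq J_z$ and
$g_z\ge g_{\hat z}$ on $J_{\hat z}$. This relation is transitive, and it holds if
$z\ge\hat z$ entrywise. Multiplying $z$ by a positive number only rescales the
variable $x$. The extremal vectors are
\[
z^{N,\rho}=(\rho,\dots,\rho,\rho-N)\in\R^N .
\]

\begin{lemma}\label{lem:family}
Let $N\ge2$, $0<\rho<N$ and $z=z^{N,\rho}$. If $\rho\le1$, then $g_z\le0$ on
$J_z$. If $\rho>1$, then:
\begin{enumerate}
\item[(a)] $\max_{J_z}g_z=r(N,\rho)^2$ and $\max_{J_z}\log f_z=\omega(N,\rho)$.
\item[(b)] $f_z'=N(\rho-1)f_{z'}$, where $z'=\frac{\rho}{\rho-1}\,z^{N-1,\rho-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:family}.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $2\le k<N$. Every $z\in\R^N$ satisfying \eqref{eq:garding} dominates a
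positive multiple of $z^{N,k}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:compare}.
\end{proof}

\noindent\textbf{Step 2:} We can now prove the theorem. Write $r=r(N,k)$ and
$\omega=\omega(N,k)$.

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Let $Z$ be $k$-locally positive definite, with spectrum $z$. We must show that
$\Tr(ZY)\ge0$. It suffices to find $x>0$ such that $B=I+xZ$ satisfies
$\Tr(BY)\ge\Tr Y$. Let $\hat z$ be the multiple of $z^{N,k}$ given by Lemma
\ref{lem:compare}. For every $x\in J_{\hat z}$ we have $B\succ0$.

Suppose that $\delta(Y)\le r^2$, and let $x$ maximize $g_{\hat z}$. By Lemma
\ref{lem:family}(a), $\Tr B^{-1}=N-g_z(x)\le N-r^2$. The Cauchy--Schwarz
inequality for $B^{1/2}Y^{1/2}$ and $B^{-1/2}$ gives
\[
(N-r^2)\Tr Y\le(\Tr Y^{1/2})^2\le\Tr(BY)\,\Tr B^{-1}\le(N-r^2)\Tr(BY),
\]
and $N-r^2>0$ by \eqref{eq:Nminusr}.

Suppose instead that $\Delta(Y)\le\omega$, that is,
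$\det Y\ge e^{-\omega}(\Tr Y/N)^N$. Let $x$ maximize $f_{\hat z}$ on
$J_{\hat z}$. Then
\[
\log\det B=\int_0^x g_z(u)\,\frac{du}{u}\ge\int_0^x g_{\hat z}(u)\,\frac{du}{u}
=\omega .
\]
The arithmetic-geometric mean inequality for the eigenvalues of
$B^{1/2}YB^{1/2}$ now gives $\Tr(BY)\ge N(\det B\det Y)^{1/N}\ge\Tr Y$.

For sharpness we use a known pair of matrices \cite{Ringbauer,BDSS}: the
$k$-locally PSD matrix $G=kI-\one\one^T$ and the equicorrelation matrix
$E_\theta=(1-\theta)I+\theta\one\one^T$. Since
$\Tr(GE_\theta)=N(k-1-\theta(N-1))$, we have $E_\theta\notin\FW_k$ for
$\theta>\theta_0=\frac{k-1}{N-1}$. The eigenvalues of $E_{\theta_0}$ are $k$ and,
with multiplicity $N-1$, $\frac{N-k}{N-1}$. Hence $\delta(E_{\theta_0})=r^2$ and
$\Delta(E_{\theta_0})=\omega$, and the claim follows by letting
$\theta\downarrow\theta_0$.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $\|U-I\|_F\le\sqrt k-1$, then $U^TU\in\FW_k$. Hence
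\eqref{eq:headline} holds.
\item[(b)] If $Y\succeq0$ has unit diagonal and
$\det Y\ge k\left(\frac{N-k}{N-1}\right)^{N-1}$, then $Y\in\FW_k$. In particular,
$\det Y\ge ke^{1-k}$ suffices.
\item[(c)] Every $k$-locally PSD matrix satisfies
$\|Z\|_*\le\frac{N+r^2}{2r\sqrt N}\Tr Z\le\frac{\sqrt N}{\sqrt k-1}\Tr Z$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem \ref{thm:ball}, \eqref{eq:relations} and
\eqref{eq:dimfree}. Inequality \eqref{eq:headline} is trivial when its right side
is $1$ or at least $N$. For (c), take a symmetric orthogonal $S$ with
$\Tr(SZ)=\|Z\|_*$, and let $U=I-rS/\sqrt N$. Then $\|U-I\|_F=r$, so
$0\le\Tr(ZU^TU)=(1+r^2/N)\Tr Z-2r\|Z\|_*/\sqrt N$.
\end{proof}

\subsection{A Converse in a Random Basis}

The factor $U$ in \eqref{eq:dec} is determined only up to an orthogonal matrix.
The steps available for every choice of $U$ therefore correspond to the matrices
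that have width at most $k$ in every orthonormal basis. The next result shows
that all of these lie in a Bures ball only slightly larger than that of Theorem
\ref{thm:ball}.

\begin{theorem}\label{thm:converse}
Let $\Lambda=k\log(eN/k)$, and let $Q$ be a uniformly distributed orthogonal
matrix. If $\delta(Y)>120\Lambda$, then
$\Pr\left(Q^TYQ\in\FW_k\right)\le e^{-\Lambda}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

Thus $\fw(Q^TYQ)$ never exceeds $\lceil(1+\sqrt{\delta(Y)})^2\rceil$, and with
high probability it is at least a constant times $\delta(Y)/\log(eN)$.

\section{Convergence}\label{sec:conv}

We now bound $\kappa(\epsilon)$ under Assumption \ref{ass}. The upper bounds hold
for any choice of the factor $U$.

\subsection{Convergence Under Perfect Centering}

The argument again has two steps.
\begin{enumerate}
\item \textbf{Step 1:} Bound the value of $\Delta$ at a later point of the
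central path, written in the current basis.
\item \textbf{Step 2:} Use Theorem \ref{thm:ball} to show that this point is
feasible for \eqref{eq:dec}.
\end{enumerate}

\noindent\textbf{Step 1:} For $\ell>0$ and $X_t=U^TU$, let
$Y_{t,\ell}=U^{-T}X_{te^\ell}U^{-1}$. Its spectrum does not depend on the choice
of $U$.

\begin{lemma}\label{lem:path}
(a) For all $t,\ell>0$, $\Delta(Y_{t,\ell})\le N\ell^2/4$.
(b) For each fixed $\ell>0$, $\lim_{t\to\infty}\Delta(Y_{t,\ell})\le N\ell^2/8$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:path}.
\end{proof}

\noindent\textbf{Step 2:} Comparing these bounds with $\omega=\omega(N,k)$ gives
the rate.

\begin{theorem}\label{thm:upper}
If $\epsilon_C=0$, then
\[
\kappa(\epsilon)\le\left\lceil\frac12\sqrt{\frac N\omega}\,
\log\frac N{t_0\epsilon}\right\rceil
\qquad\text{and}\qquad
\limsup_{\epsilon\to0}\frac{\kappa(\epsilon)}{\log(1/\epsilon)}
\le\sqrt{\frac N{8\omega}} .
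\]
\end{theorem}
\begin{proof}
If $\Delta(Y_{t,\ell})\le\omega$, then $X_{te^\ell}$ is feasible for
\eqref{eq:dec} by Theorem \ref{thm:ball}. So $\Tr(C\hat X)\le c(te^\ell)$, and
either the algorithm stops or $t^+\ge te^\ell$. By Lemma \ref{lem:path}(a), this
applies at every iteration with $\ell=2\sqrt{\omega/N}$. By Lemma
\ref{lem:path}(b), it applies with any fixed $\ell<\sqrt{8\omega/N}$ at all but
finitely many iterations. Finally, by \eqref{eq:gap}, accuracy $\epsilon$ is
reached once $t\ge N/\epsilon$.
\end{proof}

\subsection{Convergence for $\epsilon_C>0$}

Because Corollary \ref{cor}(a) is stated in terms of factors, it tolerates a
centering error that is independent of $N$, $k$ and the data.

\begin{theorem}\label{thm:inexact}
If $\epsilon_C\le1/25$, then
$\kappa(\epsilon)\le\left\lceil6\sqrt{N/k}\,\log\frac N{t_0\epsilon}\right\rceil$.
\end{theorem}
\begin{proof}
Let $X=U^TU$ be $\epsilon_C$-centered with parameter $t$, and put
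$P=U^{-T}X_tU^{-1}$. By \eqref{eq:kkt}, $\Tr P^{-1}=N$, so
$D(P^{-1})=\log\det P\le1/25$. By \eqref{eq:relations},
$\|P^{-1/2}-I\|_F\le1/5$, and hence $\|P^{1/2}\|_2\le5/4$.

Let $\ell=\frac16\sqrt{k/N}$, and form $Y=Y_{t,\ell}$ with the factor $P^{1/2}U$
of $X_t$. By Lemma \ref{lem:path}(a) and \eqref{eq:relations}, there is $s>0$
with $\|sY^{1/2}-I\|_F\le\sqrt k/12$. The matrix $V=sY^{1/2}P^{1/2}$ satisfies
$V^TV=s^2U^{-T}X_{te^\ell}U^{-1}$ and
\[
\|V-I\|_F=\left\|\left(sY^{1/2}-P^{-1/2}\right)P^{1/2}\right\|_F
\le\frac54\left(\frac{\sqrt k}{12}+\frac15\right)\le\sqrt k-1 ,
\]
where the last inequality holds because $\sqrt k\ge\sqrt2>60/43$. By Corollary
\ref{cor}(a), $X_{te^\ell}$ is feasible for \eqref{eq:dec}. We conclude as in
Theorem \ref{thm:upper}.
\end{proof}

For $k=2$, this replaces the factor $N\sqrt{1+\Theta}$ of \cite{RS} by a constant
times $\sqrt N$.

\subsection{Sharpness of the Rate}

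Consider the algorithm with Cholesky factors and $\epsilon_C=0$. Let $K(N,k)$ be
the supremum of $\limsup_{\epsilon\to0}\kappa(\epsilon)/\log(1/\epsilon)$ over
all $t_0>0$ and all SDPs of size $N$ that satisfy Assumption \ref{ass}.

\begin{theorem}\label{thm:lower}
For $2\le k\le N/8$ there is an SDP of size $N$ on which this algorithm has, for
all $t_0$ and $\epsilon$,
\[
\kappa(\epsilon)\ge\frac17\sqrt{\frac Nk}\,\log\frac N{2t_0\epsilon}.
\]
Moreover, $K(N,k)=(1+o(1))\sqrt{N/(8k)}$ as $k\to\infty$ and $k/N\to0$.
\end{theorem}
\begin{proof}
See Section \ref{sec:hard}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\subsection{A Two-Level Spectrum}

Let $N$ be even, and let $Y$ have eigenvalues $1+\eta$ and $1-\eta$, each with
multiplicity $N/2$, and arbitrary eigenvectors. The two criteria \eqref{eq:old}
require $k-1\ge\eta N/(1+\eta)$ and $k-1\ge\eta(N-1)$, respectively. On the other
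hand,
\[
\delta(Y)=\tfrac N2\left(1-\sqrt{1-\eta^2}\right)\approx\eta^2N/4
\]
for small $\eta$, so the certified width falls from order $\eta N$ to order
$1+\eta^2N$. For $N=10^4$ and $\eta=0.05$, the criteria \eqref{eq:old} give
$\fw(Y)\le478$ and $\fw(Y)\le501$, and the Frobenius ball does not apply since
$\|Y-I\|_F=5$. Here $\delta(Y)<6.26$, and Theorem \ref{thm:ball} gives
$\fw(Y)\le13$.

\subsection{A Worst-Case SDP}\label{sec:hard}

We now prove Theorem \ref{thm:lower}. Let $a=\lceil\sqrt{kN/2}\,\rceil$ and
$m=N-1-a$. Since $2\le k\le N/8$,
\begin{equation}\label{eq:sizes}
2k\le a\le\tfrac54\sqrt{kN/2}\le\tfrac5{16}N,\qquad m\ge N/2 .
\end{equation}
Consider the following problem in $x\in\R$ and a symmetric $a\times a$ matrix $S$:
\begin{equation}\label{eq:hard}
\min\ \Tr S\qquad\text{s.t.}\qquad
X(x,S)=\begin{pmatrix}1&x\one^T\\x\one&S\end{pmatrix}\oplus xI_m\succeq0 .
\end{equation}
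The matrices $X(x,S)$ form an affine space, so this is an instance of
\eqref{eq:SDP}. It is strictly feasible and its only optimizer is $x=0$, $S=0$.
Thus Assumption \ref{ass} holds and $c^*=0$.

Since $\det X(x,S)=x^m\det(S-x^2\one\one^T)$, the central path is given by
\[
S=x^2\one\one^T+\frac1tI,\qquad ax^2=\frac m{2t},\qquad
c(t)=\frac{m+2a}{2t}\ge\frac N{2t}.
\]
Fix $t$ and this value of $x$. The Cholesky factor of $X_t$ is
\[
U=\begin{pmatrix}1&x\one^T\\0&t^{-1/2}I\end{pmatrix}\oplus\sqrt x\,I_m .
\]
Let $X(x',S')$ be feasible for \eqref{eq:dec}. The leading block $Y$ of
$U^{-T}X(x',S')U^{-1}$ then has factor width at most $k$. We test it against a
matrix $H$, where
\[
Y=\begin{pmatrix}1&\sqrt t\,(x'-x)\one^T\\
\sqrt t\,(x'-x)\one&t\left(S'-(2xx'-x^2)\one\one^T\right)\end{pmatrix},\qquad
H=\begin{pmatrix}(k-1)tx^2&\sqrt t\,x\one^T\\ \sqrt t\,x\one&I\end{pmatrix}.
\]
The matrix $H$ is $k$-locally PSD. Indeed, let $v=(v_0,v_1,\dots,v_a)$ have at
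most $k$ nonzero entries. If $v_0=0$, then $v^THv=\|v\|^2$. Otherwise at most
$k-1$ of the remaining entries are nonzero, and
$v^THv\ge\sum_{i\ge1,\,v_i\ne0}(v_i+\sqrt t\,xv_0)^2$. Therefore
\[
0\le\Tr(HY)=t\left(\Tr S'-(a-k+1)x^2\right).
\]
It follows that every iteration satisfies $c(t^+)\ge e^{-L}c(t)$, where
\[
L=\log\left(1+\frac{2a}m\right)-\log\left(1-\frac{k-1}a\right).
\]
Hence $\kappa(\epsilon)\ge L^{-1}\log(N/(2t_0\epsilon))$. By \eqref{eq:sizes},
$L\le4a/N+2k/a\le7\sqrt{k/N}$, which proves the first claim.

If $k\to\infty$ and $k/N\to0$, then $L=(1+o(1))\sqrt{8k/N}$, so
$K(N,k)\ge(1-o(1))\sqrt{N/(8k)}$. The matching upper bound follows from Theorem
\ref{thm:upper} and $\omega\ge k-1-\log k$. \qed

\section{Discussion}\label{sec:disc}

The results of Section \ref{sec:conv} count phases, as does the bound of
\cite{RS} that they improve. They do not bound the work inside a centering phase.
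Nor do they give a faster SDP solver, since the standard description of $\FW_k$
has $\binom Nk$ blocks. They show that, in the worst case, these blocks reduce
the number of phases by a factor of order $\sqrt k$ and no more. The lower bound
is proved for Cholesky factors, perfect centering and one decrease step per
phase.

The sufficiency part of Theorem \ref{thm:ball} uses no property of $Z$ other than
\eqref{eq:garding}. It therefore places both balls in the dual of the G\aa rding
cone. For $k=2$, that dual is generated by the Frobenius ball of \cite{RS}, so the
inclusion is new for $k\ge3$. The proof also applies without change to Hermitian
matrices. In the language of \cite{Ringbauer,JMPP}, it gives the largest Bures
ball of $k$-incoherent states around the maximally mixed state. The same
argument applies to any other family of witnesses with spectra in a G\aa rding
cone, such as the block-positive matrices studied in \cite{APPT}.

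\section{Conclusion}\label{sec:concl}

We have determined the largest Bures and log-determinant balls around the
identity that lie in $\FW_k$, and used them to find the worst-case number of
phases of the decrease-and-center algorithm as a function of the width. We do not
know whether the logarithm in Theorem \ref{thm:converse} is necessary. It would
also be useful to know whether a fixed family of polynomially many $k\times k$
blocks can guarantee steps of comparable length in the Cholesky basis.

\appendix

\section{Proofs of Section \ref{sec:criteria}}

\subsection{Lemma \ref{lem:family}}\label{app:family}

\begin{proof}
Write $f_z=A^{N-1}B$, with $A=1+\rho x$ and $B=1-(N-\rho)x$. Then
\[
f_z'(x)=NA^{N-2}\left(\rho-1-\rho(N-\rho)x\right).
\]
This proves the claim for $\rho\le1$, as well as (b). For $\rho>1$ it shows that
$f_z$ is maximal on $J_z$ at $x=\frac{\rho-1}{\rho(N-\rho)}$. There
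$A=\frac{N-1}{N-\rho}$ and $B=\frac1\rho$, so $\log f_z=\omega(N,\rho)$.

Next, $(N-\rho)A+\rho B=N$. By the Cauchy--Schwarz inequality and
\eqref{eq:Nminusr},
\[
N-g_z(x)=\frac{N-1}A+\frac1B
\ge\frac{\left(\sqrt{(N-1)(N-\rho)}+\sqrt\rho\right)^2}{N}=N-r(N,\rho)^2 ,
\]
with equality when $A/B=\sqrt{\rho(N-1)/(N-\rho)}$. This value exceeds $1$ for
$\rho>1$, and $A/B$ takes every value in $(1,\infty)$ on $J_z$.
\end{proof}

\subsection{Lemma \ref{lem:compare}}\label{app:compare}

The proof is an induction by differentiation, in the spirit of Gurvits's proof of
the van der Waerden bound \cite{Gurvits}. Resolvent traces are also the tool of
the barrier method, which uses them to confine the roots of derivatives (see
\cite{Ravi}). We need the reverse implication, from information on a high
derivative to a bound on the resolvent trace.

We first replace $z$ by a vector with two distinct entries. Matching two moments
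in this way is a classical device, going back to Laguerre's bound on the roots of
a polynomial and to Gauss--Radau quadrature.

\begin{lemma}\label{lem:two}
Let $N\ge2$, $z\in\R^N$ and $1\in J_z$. Then $z$ dominates a vector
$y=(\alpha,\dots,\alpha,\beta)\in\R^N$ with $\alpha\ge\beta$ and $1\in J_y$, such
that
\begin{equation}\label{eq:match}
\frac{f_y'(1)}{f_y(1)}=\frac{f_z'(1)}{f_z(1)},\qquad
\frac{f_y''(1)}{f_y(1)}=\frac{f_z''(1)}{f_z(1)} .
\end{equation}
\end{lemma}
\begin{proof}
Put $q_i=z_i/(1+z_i)<1$. The right sides of \eqref{eq:match} equal $\sum q_i$ and
$(\sum q_i)^2-\sum q_i^2$. If all $q_i$ are equal, take $y=z$. Otherwise let
$\bar q=\frac1N\sum q_i$ and $\sigma=(\frac1N\sum(q_i-\bar q)^2)^{1/2}>0$, and
define
\[
a=\bar q+\frac{\sigma}{\sqrt{N-1}},\qquad b=\bar q-\sigma\sqrt{N-1}.
\]
Every polynomial $p$ of degree at most two then satisfies
\begin{equation}\label{eq:quad}
\sum_ip(q_i)=(N-1)p(a)+p(b).
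\end{equation}
Taking $p(q)=(q-a)^2$ shows that $|q_i-a|\le a-b$, so $q_i\ge b$ for all $i$.
Taking $p(q)=(q-a)(q-b)$ shows that $a\le\max_iq_i<1$. Indeed, otherwise all
terms on the left of \eqref{eq:quad} would be nonpositive and at least one would
be negative. Set $\alpha=a/(1-a)$ and $\beta=b/(1-b)$. Then $\alpha>\beta>-1$, so
$1\in J_y$, and \eqref{eq:match} follows from \eqref{eq:quad}.

Now fix $x\in J_y$. The affine function $q\mapsto1+(x-1)q$ equals
$(1-b)(1+x\beta)>0$ at $q=b$ and $x>0$ at $q=1$, so it is positive on $[b,1]$.
Since $1+xz_i=(1+(x-1)q_i)/(1-q_i)$, we get $x\in J_z$. On $[b,1]$ define
\[
h(q)=\frac{xq}{1+(x-1)q},\qquad\text{so that}\qquad
h'''(q)=\frac{6x(x-1)^2}{(1+(x-1)q)^4}\ge0 .
\]
We have $g_z(x)=\sum h(q_i)$ and $g_y(x)=(N-1)h(a)+h(b)$. Let $p$ be the
polynomial of degree at most two with $p(a)=h(a)$, $p'(a)=h'(a)$ and
$p(b)=h(b)$. By the remainder formula for Hermite interpolation, for each
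$q\in[b,1]$ there is $\xi\in[b,1]$ with
\[
h(q)-p(q)=\tfrac16h'''(\xi)(q-a)^2(q-b)\ge0 .
\]
Summing over the $q_i$ and using \eqref{eq:quad} gives $g_z(x)\ge g_y(x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
We use induction on $k$, for all $N>k$ at once. By Rolle's theorem $f_z'$ has
only real roots. Its degree is at most $N-1$ and $f_z'(0)=e_1(z)>0$. Hence
$f_z'=e_1(z)f_{z'}$ for some $z'\in\R^{N-1}$, possibly with zero entries.
Comparing coefficients gives
\[
e_j(z')=\frac{(j+1)\,e_{j+1}(z)}{e_1(z)}>0,\qquad j=1,\dots,k-1 .
\]
There is a point $x_0\in J_{z'}$ such that
\begin{equation}\label{eq:ind}
g_{z'}(x_0)>0\qquad\text{and}\qquad g_{z'}(x_0)\ge r(N-1,k-1)^2 .
\end{equation}
For $k=2$, any small $x_0>0$ works, because $e_1(z')>0$ and $r(N-1,1)=0$. For
$k\ge3$, the induction hypothesis and Lemma \ref{lem:family}(a) provide $x_0$.

After rescaling $z$, assume that $x_0=1$. Then $f_z'>0$ on $[0,1]$, so $f_z\ge1$
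there. Hence $1\in J_z$ and $g_z(1)>0$. Let $y=(\alpha,\dots,\alpha,\beta)$ be
given by Lemma \ref{lem:two}. Since $g_y(1)=g_z(1)>0$, we have $\alpha>0$. We
claim that
\begin{equation}\label{eq:beta}
\beta\ge\alpha\,(1-N/k).
\end{equation}

This is clear if $\beta\ge0$. If $\beta<0$, then $y$ is a positive multiple of
$z^{N,\rho}$, where $\rho\in(0,N)$ is defined by $\beta=\alpha(1-N/\rho)$. As
$g_y(1)>0$, Lemma \ref{lem:family} gives $\rho>1$. By part (b) of that lemma,
$f_y'$ is a positive multiple of $f_{y'}$, where $y'$ is a positive multiple of
$z^{N-1,\rho-1}$. The vector $y'$ has only one negative entry and $f_y'(1)>0$, so
$1\in J_{y'}$. By \eqref{eq:match},
\[
g_{y'}(1)=\frac{f_y''(1)}{f_y'(1)}=\frac{f_z''(1)}{f_z'(1)}=g_{z'}(1).
\]
Now apply Lemma \ref{lem:family} in dimension $N-1\ge2$. The first inequality in
\eqref{eq:ind} forces $\rho-1>1$, and the second then gives
$r(N-1,\rho-1)\ge r(N-1,k-1)$. Since $r(N-1,\cdot)$ is strictly increasing,
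$\rho\ge k$. This proves \eqref{eq:beta}.

Inequality \eqref{eq:beta} says that $y\ge(\alpha/k)z^{N,k}$ entrywise. Thus $z$
dominates $y$, which in turn dominates $(\alpha/k)z^{N,k}$.
\end{proof}

\subsection{Theorem \ref{thm:converse}}\label{app:converse}

Random locally PSD matrices were constructed in \cite{BDMS} from restricted
isometries. We use the same kind of net argument, with a spectrum adapted to $Y$.

\begin{proof}
Scale $Y$ so that $\Tr Y=\Tr Y^{1/2}$, and let $\sigma_i\ge0$ be the eigenvalues
of $Y^{1/2}$. Then $\delta(Y)=\sum(1-\sigma_i)$. Let $Z$ have the same
eigenvectors as $Y$ and the eigenvalues $z_i=\min(\sigma_i^{-1}-1,\,2)$, with
$z_i=2$ if $\sigma_i=0$. We have $\|Z\|_2\le2$ and
\begin{equation}\label{eq:sep}
\Tr(ZY)\le\sum_i(\sigma_i-\sigma_i^2)=0 .
\end{equation}
If $\sigma_i\ge1/3$, then $z_i-(1-\sigma_i)=z_i^2/(1+z_i)\ge z_i^2/4$. If
$\sigma_i<1/3$, then $z_i-z_i^2/4=1\ge1-\sigma_i$. Summing over $i$,
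\begin{equation}\label{eq:margin}
\Tr Z\ge\delta(Y)+\tfrac14\|Z\|_F^2 .
\end{equation}

For a standard Gaussian vector $\xi$ and $2|\lambda|\|Z\|_2<1$,
\[
\log\mathbb E\,e^{\lambda(\xi^TZ\xi-\Tr Z)}
=\sum_i\left(-\tfrac12\log(1-2\lambda z_i)-\lambda z_i\right)
\le\frac{\lambda^2\|Z\|_F^2}{1-2|\lambda|\|Z\|_2}.
\]
By the sub-gamma tail bound \cite[Section 2.4]{BLM},
$|\xi^TZ\xi-\Tr Z|\le2\|Z\|_F\sqrt u+2\|Z\|_2u$ except with probability at most
$2e^{-u}$.

Let $\Gamma$ be a standard Gaussian $N\times k$ matrix. The unit sphere of $\R^k$
has a $\frac14$-net with at most $9^k$ points, and the spectral norm of a
symmetric matrix is at most twice the largest absolute value of its quadratic
form on this net \cite[Chapter 4]{Vershynin}. So, except with probability at most
$2\cdot9^ke^{-u}$,
\[
\|\Gamma^TZ\Gamma-(\Tr Z)I\|_2\le4\|Z\|_F\sqrt u+8u\le\tfrac14\|Z\|_F^2+24u .
\]
Take $u=5\Lambda$. By \eqref{eq:margin} the right side is less than $\Tr Z$, so
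$Z$ is positive definite on the range of $\Gamma$.

That range is a uniformly distributed subspace of dimension $k$, as is the span
of any $k$ columns of $Q$. Therefore $Q^TZQ$ is $k$-locally positive definite,
except with probability at most
$\binom Nk\cdot2\cdot9^ke^{-5\Lambda}\le e^{\Lambda+3k-5\Lambda}\le e^{-\Lambda}$.
In that case it has a positive inner product with every nonzero element of
$\FW_k$, and \eqref{eq:sep} gives $Q^TYQ\notin\FW_k$.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

\begin{proof}
Write $Y=Y_{t,\ell}$ and $d=c(t)-c(te^\ell)$. Applying \eqref{eq:kkt} at $t$ and
at $te^\ell$ gives
\begin{equation}\label{eq:traces}
\Tr Y=N-td,\qquad\Tr Y^{-1}=N+te^\ell d .
\end{equation}

\noindent\textbf{Property (a):} By \eqref{eq:traces},
$e^{\ell/2}\Tr Y+e^{-\ell/2}\Tr Y^{-1}=2N\cosh(\ell/2)$. Hence
$\Tr Y\,\Tr Y^{-1}\le N^2\cosh^2(\ell/2)$, and
\[
\Delta(Y)\le\Delta(Y)+\Delta(Y^{-1})=N\log\frac{\Tr Y\,\Tr Y^{-1}}{N^2}
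\le2N\log\cosh\frac\ell2\le\frac{N\ell^2}4 .
\]

\noindent\textbf{Property (b):} Let $w(t)=-t^2c'(t)/N$. Since $c(t)$ decreases
and $c(t)-N/t$ is nondecreasing, $0\le w\le1$. The central path is defined by
polynomial equations and inequalities, so $w$ is a semialgebraic function. It is
therefore eventually monotone and has a limit $w_\infty\in[0,1]$ as $t\to\infty$.

By \eqref{eq:kkt}, $\frac d{dt}\log\det X_t=\Tr(X_t^{-1}\dot X_t)=tc'(t)$.
Together with \eqref{eq:traces}, this gives
\[
\frac{\Tr Y}N=1-\int_0^\ell w(te^u)e^{-u}\,du,\qquad
\frac{\log\det Y}N=-\int_0^\ell w(te^u)\,du .
\]
Consequently
\[
\lim_{t\to\infty}\frac{\Delta(Y_{t,\ell})}N
=\log\left(1-w_\infty+w_\infty e^{-\ell}\right)+w_\infty\ell .
\]
The right side equals $\log\mathbb E\,e^{-\ell(B-\mathbb EB)}$ for a Bernoulli
variable $B$ with mean $w_\infty$. By Hoeffding's lemma \cite[Lemma 2.2]{BLM}, it
is at most $\ell^2/8$.
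\end{proof}

\end{document}
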